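# Off-diagonal Green function in the Lévy-Rosenzweig-Porter ensemble: a frequency-dependent Lévy index

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine the size of the Green function between two different sites of the Lévy-Rosenzweig-Porter ensemble. The hoppings have an even density with tail index $1<\mu<2$, and the limit $N\to\infty$ is taken at fixed coupling and fixed complex energy $z$. The usual estimate is $G_{12}\sim N^{-1/\mu}$, the size of one hopping. We prove instead that $|G_{12}|=N^{-1/s+o(1)}$ in probability, with an index $s=s(z)$ strictly between $\mu$ and $2$. The same index governs the tail of $G_{12}$ and the size of the term neglected in the cavity equation. We compute $s$ explicitly for Lévy matrices at the band centre and in the semi-classical limit of strong diagonal disorder. In that limit $s$ depends only on $\mu$ and on the ratio of $\operatorname{Im}z$ to the typical level width $\Gamma_0$, and it decreases from $2$ to $\mu$ as this ratio grows.**

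## 1 Introduction

Random matrices with power-law distributed elements were introduced by Cizeau and Bouchaud [1]. With diagonal disorder added, they form the Lévy-Rosenzweig-Porter (LRP) ensemble [2, 3], a simplified description of hopping in the Fock space of a disordered interacting system. Lunkin and Tikhonov [4] computed its local density of states correlations and expressed them through a frequency-dependent level width.

That computation rests on the cavity equation, which drops the off-diagonal elements of the Green function. Appendix B of [4] supports this step by estimating them as $N^{-1/\mu}$, where $\mu$ is the tail index. The estimate goes back to [1], where the energy is real, and it was bypassed in [5]. The cavity equation for Lévy matrices is now a theorem [6, 7]. In the proofs of local laws [8, 9] the dropped term is bounded through the Ward identity, which at fixed complex energy gives $G_{12}=O(N^{-1/2})$ in probability. To our knowledge, the actual size of $G_{12}$ has not been determined.

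We show that neither $N^{-1/\mu}$ nor $N^{-1/2}$ is the answer. At the level of exponents, *the resolvent has the entry distribution of a Lévy matrix with a larger index* $s(z)\in(\mu,2)$. This holds for $1<\mu<2$, even hopping densities, arbitrary i.i.d. diagonal disorder and every fixed $z$ with $\operatorname{Im}z>0$. The cavity equation stays valid, so the conclusions drawn from it in [4] are unaffected. Their level width distribution is what determines $s$ in the semi-classical limit.

The index is the point where the growth rate of a transfer operator equals one. Such operators, and fractional moments of Green functions on infinite trees, are used to locate mobility edges [10, 11]. The closest work is that of Aggarwal, Bordenave and Lopatto [12], who study the growth rate on the limiting tree of a Lévy matrix for moments of order $\mu<p<1$. Conditions of the same type fix the index of fixed points of the smoothing transform [13] and the time scale of first-passage percolation on the complete graph [14]. The difficulty here is that two given sites do not lie in the same limiting tree. We therefore work with the finite matrix, including its loops and the interference between paths.

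Section 2 introduces the model and states the results. Section 3 studies the transfer operator. Section 4, the most technical one, describes the effect of adding one site. The distribution of $G_{12}$ is obtained in Section 5 and the explicit formulas in Section 6. Section 7 is an informal discussion. Two Appendices contain auxiliary facts.

## 2 Preliminaries

### 2.1 Model

Fix $1<\mu<2$ and $h_0>0$, and put $\nu=\mu/2$. The matrix $H$ is real symmetric of size $N$, with independent elements on and above the diagonal.

The diagonal elements are identically distributed, and their law tends to a probability law $P_D$ as $N\to\infty$. The case $P_D=\delta_0$ is the Lévy ensemble. The off-diagonal elements have density $P_L(h)=N^{1/\mu}\varrho(N^{1/\mu}h)$, where $\varrho$ is fixed, even and bounded, and

$$\varrho(h)\sim\Pi(h):=\frac{\mu h_0^\mu}{2|h|^{1+\mu}},\qquad |h|\to\infty .$$

Thus $NP_L\le C\,\Pi$, and $NP_L/\Pi\to1$ uniformly on $|h|\ge 1/\ln N$.

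Constants $c,C$ may depend on the model, on $z$ and on auxiliary parameters, but never on $N$. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.2 Green function and cavity equation

Let $z=\epsilon+i\eta$ with $\eta>0$, and $G=(z-H)^{-1}$. The diagonal elements of $G$ lie in $D=\{g:\operatorname{Im}(1/g)\ge\eta\}$, a closed disc with the boundary point $0$ removed. The Ward identity gives

$$\sum_j|G_{ij}|^2\le |G_{ii}|/\eta\le\eta^{-2}. \tag{1}$$

We keep the law of the elements fixed by $N$ and let the size $M$ of the matrix vary in the range $|M-N|\le3\sqrt N$. Take a matrix $H'$ with Green function $G'$, and write $g_l=G'_{ll}$. Add a site $0$ with energy $\xi$ and hoppings $h_l$. The new Green function satisfies

$$\frac1{G_{00}}=z-\xi-\sum_lh_l^2g_l-\Delta,\qquad \Delta=\sum_{l\ne m}h_lG'_{lm}h_m, \tag{2}$$

$$G_{0j}=G_{00}\sum_lh_lG'_{lj}\quad(j\ne0),\qquad G_{ij}=G'_{ij}+\frac{G_{i0}G_{0j}}{G_{00}}. \tag{3}$$

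The last identity holds for all $i,j$ if $G'$ is padded with zeros. The cavity equation is Eq. (2) without $\Delta$.

Its limit lives on a rooted tree. Each vertex $v$ has an independent energy $\xi_v$ with law $P_D$. The hoppings $h_c$ to its children $c$ form an independent Poisson process of intensity $\Pi(h)\,dh$. The equation reads

$$1/g_v=z-\xi_v-\sum_c h_c^2g_c. \tag{4}$$

**Lemma 1.** *Almost surely, Eq. (4) has exactly one solution with all $g_v\in D$. Let $\mathcal L$ be the law of its value at the root. There is a sequence $\delta_N\to0$ such that, with probability at least $1-e^{-c\sqrt N}$, the empirical law of $g_1,\dots,g_M$ is within Wasserstein distance $\delta_N$ of $\mathcal L$.*

This adapts [7, 8] to diagonal disorder and is proved in Appendix B. We call $H'$ *regular* when this event occurs. Below, $w$ denotes a random variable such that $1/w$ has law $\mathcal L$.

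### 2.3 The index and the main results

For $\mu<p<\mu+1$, define an operator on non-negative functions on $D$ by

$$(T_p\phi)(g)=\int \Pi(h)\,dh\;\mathbb E\,|hg_*|^p\phi(g_*),\qquad g_*=\frac1{w-h^2g}. \tag{5}$$

We show in Section 3 that $\lambda(p)=\lim_n (T_p^n1(g))^{1/n}$ exists and does not depend on $g$. We also show that the equation

$$\lambda(s)=1$$

has exactly one solution $s=s(z)$ in $(\mu,2)$.

**Theorem 1.** *For the model of Section 2.1 and fixed $z$ with $\operatorname{Im}z>0$, the following hold as $N\to\infty$.*

*(a) Typical value: $\ln|G_{12}|/\ln N\to-1/s$ in probability.*

*(b) Moments: $\mathbb E|G_{12}|^p=N^{-p/s+o(1)}$ for $0<p\le s$, and $\mathbb E|G_{12}|^p=O(1/N)$ for $p>s$.*

*(c) Tail: for $t=N^{-\alpha}$ with $0<\alpha<1/s$,*

$$\mathbb P(|G_{12}|>t)=N^{-1+o(1)}\,t^{-s}.$$

*(d) Accuracy of the cavity equation: $\ln|\Delta|/\ln N\to-1/s$ in probability.*

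For comparison, $\mathbb P(|H_{12}|>t)\asymp N^{-1}t^{-\mu}$ when $t\gg N^{-1/\mu}$.

The explicit formulas involve Euler's function $B$ and the one-sided stable variable $S$, defined by $\mathbb Ee^{-\tau S}=e^{-\tau^\nu}$. Its moments are

$$\mathcal M_x=\mathbb ES^x=\frac{\Gamma(1-x/\nu)}{\Gamma(1-x)},\qquad x<\nu. \tag{6}$$

When $P_D$ has a density, the typical level width of [4] is given by

$$\Gamma_0^{\mu-1}=2^{\mu-1}h_0^\mu P_D(\epsilon)\,c_\mu\,\Gamma(1-\nu)\,\mathcal M_{1-\nu},\qquad c_\mu=\int_{\mathbb R}\frac{dx}{(1+x^2)^{\nu}}. \tag{7}$$

The width at imaginary frequency $\varkappa=k\Gamma_0$ is $y(k)\Gamma_0$, where $y$ solves the self-consistency equation of [4]:

$$y^\nu\mathcal M_{1-\nu}=\mathbb E(k+yS)^{1-\nu}. \tag{8}$$

**Theorem 2.** *(a) Let $P_D=\delta_0$ and $z=i\eta$. Let $b_0>0$ solve $b_0^\nu=h_0^\mu\Gamma(1-\nu)\,\mathbb E(\eta+b_0S)^{-\nu}$. Then*

$$\nu h_0^\mu\,B\!\left(\tfrac{s-\mu}2,\mu\right)\mathbb E(\eta+b_0S)^{-\mu}=1. \tag{9}$$

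*In particular, $s\to2$ as $\eta\to0$ and $s\to\mu$ as $\eta\to\infty$.*

*(b) Let $P_D$ have a bounded density that is continuous and positive at $\epsilon$. Put $z=\epsilon+ik\Gamma_0/2$ with fixed $k>0$. As $h_0\to0$, $s(z)$ tends to the solution $s_0(k)$ of*

$$\frac{B\!\left(\frac{s_0-\mu}2,\mu-1\right)}{B\!\left(\frac{2-\mu}2,\mu-1\right)}=\frac{\mathbb E\,S^{1-\mu}}{\mathbb E\,(k+y(k)S)^{1-\mu}}. \tag{10}$$

*The function $s_0$ decreases strictly from $2$ to $\mu$, with*

$$2-s_0\sim\frac{4|\tan(\pi\mu/2)|}{\pi\mu\,\Gamma(2-2/\mu)}\,k\quad(k\to0),\qquad s_0-\mu\sim\frac{\mu\,\Gamma(\mu/2)\,k^{1-\mu}}{\Gamma(1-\mu/2)\,\Gamma(2-2/\mu)}\quad(k\to\infty). \tag{11}$$

## 3 The transfer operator

We write $a=(p-\mu)/2\in(0,1/2)$ and $T=T_p$. For $0<\alpha<1$ and $\beta>1$ we will often use

$$\int_{|x|>L}\frac{|x|^{\alpha-1}\,dx}{(1+|x-x_0|)^{\beta}}\le C(1+L)^{\alpha-1}, \tag{12}$$

uniformly in $x_0\in\mathbb R$ and $L\ge0$. To see this, drop the denominator on $|x|\le1$ and bound the numerator by its maximum elsewhere.

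**Proposition 2.** *There is a number $\lambda(p)\in(0,\infty)$ such that*

$$T^n1(g)\asymp\lambda(p)^n|g|^{-a}, \tag{13}$$

*uniformly in $n\ge1$ and $g\in D$. There is $s\in(\mu,2)$ such that $\lambda>1$ on $(\mu,s)$, $\lambda(s)=1$ and $\lambda<1$ on $(s,2]$.*

*Proof.* Put $\tau=h^2|g|$ and $e=g/|g|$. Then

$$T\phi(g)=\nu h_0^\mu|g|^{-a}\int_0^\infty\tau^{a-1}\,\mathbb E\,\frac{\phi\big(1/(w-\tau e)\big)}{|w-\tau e|^{p}}\,d\tau. \tag{14}$$

Since $\operatorname{Im}e<0$, we have $|w-\tau e|\ge\max(\eta,|\tau-\operatorname{Re}(w\bar e)|)$.

Let $\mathcal C$ be the class of continuous functions $\phi\asymp|g|^{-a}$ on $D$. Then $T1\in\mathcal C$ and $T\mathcal C\subset\mathcal C$. The upper bounds and continuity follow from (12), because $p-a>1$. The lower bounds come from $\tau\le1$.

For $n\ge2$, iterating (5) gives

$$T^n1(g)=\int\prod_{j=1}^n|h_j|^p\,\Pi(h_j)\,dh_j\;\mathbb E|\det J|^{-p}.$$

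Here $J$ is tridiagonal, with diagonal $(w_1-h_1^2g,w_2,\dots,w_n)$ and off-diagonal elements $h_2,\dots,h_n$. The $w_j$ are independent copies of $w$.

Let $J'$ be $J$ without its first row and column, and let $\tilde g\in D$ be the first diagonal element of $J'^{-1}$. Then $\det J=(w_1-h_1^2g-h_2^2\tilde g)\det J'$. With $\tilde e=\tilde g/|\tilde g|$, the integration over $w_1,h_1,h_2$ produces

$$C\,|g\tilde g|^{-a}\;\mathbb E\int_0^\infty\!\!\int_0^\infty\frac{(\tau_1\tau_2)^{a-1}\,d\tau_1d\tau_2}{|w-\tau_1e-\tau_2\tilde e|^{p}}.$$

The expectation is bounded above and below, uniformly in $e$ and $\tilde e$. For the lower bound take $\tau_1,\tau_2\le1$. For the upper bound it suffices, by symmetry, to consider $\tau_2\ge\tau_1$. By (12), the integral over $\tau_2$ is at most $C(1+\tau_1)^{a-1}$. The remaining integral converges because $a<1/2$.

Hence $T^n1(g)\asymp d_n|g|^{-a}$ uniformly in $n\ge1$, for some positive numbers $d_n$. Equivalently, $T^n1\asymp d_nT1$. Applying $T^m$ gives $d_{n+m+1}\asymp d_{n+1}d_{m+1}$. Fekete's lemma, used in both directions, proves (13).

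By Hölder's inequality, $\ln\lambda$ is convex in $p$, and so it is continuous. The region $\tau\le1$ in (14) gives $T1\ge c/a$, with $c$ independent of $p$. Therefore $\lambda(p)\to\infty$ as $p\downarrow\mu$.

It remains to show that $\lambda(2)<1$. On the tree, set $u_o=g_o$ at the root and $u_c=h_cg_cu_v$ for a child $c$ of $v$. With $b_v=\operatorname{Im}(1/g_v)$, Eq. (4) gives $b_v|u_v|^2=\eta|u_v|^2+\sum_cb_c|u_c|^2$. Summing over generations,

$$\sum_v|u_v|^2\le\eta^{-2}. \tag{15}$$

By the Mecke formula for Poisson processes, the expected sum of $|u_v|^2$ over generation $n$ is $\int|g|^2\,T_2^n1\,d\mathcal L\asymp\lambda(2)^n$. These numbers are summable by (15), so $\lambda(2)<1$. Convexity completes the proof. ∎

Call $\phi\in\mathcal C$ a *$(p,\delta)$-weight* if $|T\phi-\lambda(p)\phi|\le\delta\phi$. Weights exist for every $\delta>0$. Indeed, by (13) the function $\phi=\sum_{n=1}^L\lambda^{-n}T^n1$ is at least $cL|g|^{-a}$, while $|T\phi-\lambda\phi|\le C|g|^{-a}$, with constants independent of $L$.

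Every weight is bounded below by a positive constant. By (1), it also satisfies

$$\phi(G_{ii})\,|G_{ij}|^p\le C. \tag{16}$$

## 4 Adding one site

In this section $H'$ is fixed and regular, and $\mathbb E_0$ is the average over the new row. All estimates, including the terms $o(1)$, are uniform in $H'$.

Let $\mu<p\le2$, let $\phi$ be a $(p,\delta)$-weight, and set

$$\Psi(g)=|g|^p\phi(g),\qquad \hat g=\Big(z-\xi-\sum_lh_l^2g_l\Big)^{-1},\qquad \Theta=|\Psi(G_{00})-\Psi(\hat g)|.$$

The function $\Psi$ is $O(|g|^{p-a})$, so it is bounded and uniformly continuous on $D$. Also $|G_{00}-\hat g|\le|\Delta|/\eta^2$, and $\Delta\to0$ in probability by Appendix A.1. Thus $\Theta\to0$ in probability.

### 4.1 One hopping

**Lemma 3.** *Let $\beta>1/2$. The average over $h_l$ alone, with all other variables fixed arbitrarily, satisfies*

$$N\,\mathbb E_{h_l}|h_l|^p\big(|G_{00}|^\beta+|\hat g|^\beta\big)\le C|g_l|^{-a}. \tag{17}$$

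*Moreover, uniformly in $l$,*

$$N\,\mathbb E_0|h_l|^p\Theta=o(1)\,\phi(g_l),\qquad N\,\mathbb E_0|h_l|^p\Psi(\hat g)=T\phi(g_l)+o(1)\,\phi(g_l). \tag{18}$$

*Proof.* Put $x=h_l|g_l|^{1/2}$. Then

$$NP_L(h_l)|h_l|^p\,dh_l=|g_l|^{-a}\,\omega(x)\,|x|^{2a-1}dx,$$

where $\omega$ is bounded and tends to $\nu h_0^\mu$ uniformly away from $x=0$.

Both $1/G_{00}$ and $1/\hat g$ are quadratic polynomials in $x$ whose leading coefficient has modulus one. Both have modulus at least $\eta$ for real $x$. Each is therefore at least $c\min_{i=1,2}(1+|x-x_i|)^2$ in modulus, where $x_1,x_2$ are the real parts of its roots. Now (12) proves (17). It also shows that $|x|>L$ contributes $O(L^{2a-1})\phi(g_l)$ to each average in (18) and to $T\phi(g_l)$.

For $|x|\le L$, the part of $\Delta$ that contains $h_l$ equals

$$2x\sum_{m\ne l}h_m\,G'_{lm}\,|g_l|^{-1/2}.$$

By (1), the coefficients in this sum have Euclidean norm at most $\eta^{-1/2}$. Appendix A.1 then gives $\Delta\to0$ in probability, uniformly in $|x|\le L$.

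Furthermore, $1/\hat g=w_l-x^2g_l/|g_l|$, where $w_l$ does not depend on $h_l$ and converges in law to $w$ by Appendix A.2. Uniform continuity of $\Psi$ gives (18) on letting $N\to\infty$ and then $L\to\infty$. ∎

### 4.2 The whole row

Let $v_1,\dots,v_M$ be vectors in a finite-dimensional complex $\ell^r$ space, with $\mu<r\le2$. They may depend on $H'$ in any way, but not on the new row. Put

$$X=\sum_lh_lv_l,\qquad A=\frac1N\sum_l\|v_l\|^p\phi(g_l),\qquad \sigma=\Big(\frac1N\sum_l\|v_l\|^\mu\Big)^{1/\mu}.$$

Jensen's inequality gives $\sigma^p\le CA$.

**Lemma 4.** *For large $N$, uniformly in the vectors and in their dimension,*

$$\big|\,\mathbb E_0\Psi(G_{00})\|X\|^p-\lambda(p)A\,\big|\le2\delta A+C\sigma^p. \tag{19}$$

*If the $v_l$ are scalars, $p<2$ and $\beta>1/2$, then also*

$$\mathbb E_0\Psi(G_{00})|X|^p\le(\lambda(p)+2\delta)A, \tag{20}$$

$$\mathbb E_0|G_{00}|^\beta|X|^p\le CA. \tag{21}$$

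*Proof.* We may assume $\sigma>0$. Let $\chi_l$ be the indicator of $\|h_lv_l\|>K\sigma$. Write $X_>=\sum_l\chi_lh_lv_l$, $X_<=X-X_>$ and $n_l=\sum_{m\ne l}\chi_m$. The bound $NP_L\le C\Pi$ gives

$$\mathbb E_0n_l\le CK^{-\mu},\qquad \sum_l\mathbb E_0(1-\chi_l)\|h_lv_l\|^q\le C_{K,q}\,\sigma^q\quad(q>\mu). \tag{22}$$

For independent random signs and $q\le2$,

$$\mathbb E\Big|\sum_l\pm c_l\Big|^q\le\Big(\sum_l|c_l|^2\Big)^{q/2}\le\sum_l|c_l|^q. \tag{23}$$

Applying this to each coordinate gives $\mathbb E_0\|X_<\|^r\le C_K\sigma^r$. The Efron–Stein inequality [15] bounds the variance of $\|X_<\|$ by the sum in (22) with $q=2$. Hence

$$\mathbb E_0\|X_<\|^2\le C_K\sigma^2. \tag{24}$$

If $n$ of the $\chi_l$ equal one, then $\|X_>\|^p\le n^{p-1}\sum_l\chi_l\|h_lv_l\|^p$, with equality when $n\le1$. It follows that

$$\Big|\,\|X_>\|^p-\sum_l\|h_lv_l\|^p\Big|\le\sum_l(n_l+1-\chi_l)\,\|h_lv_l\|^p.$$

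Multiply by $\Psi(G_{00})$ and average. Since $n_l$ does not depend on $h_l$, Eqs. (17) and (22) bound the right side by $CK^{-\mu}A+C_K\sigma^p$. By (18), the average of $\Psi(G_{00})\sum_l\|h_lv_l\|^p$ is within $(\delta+o(1))A$ of $\lambda(p)A$. Finally, for any $\delta'>0$,

$$\big|\,\|X\|^p-\|X_>\|^p\big|\le\delta'\|X_>\|^p+C_{\delta'}\|X_<\|^p.$$

Taking $K$ large and $\delta'$ small, and using (24), proves (19).

Now take $K=1$ and scalar $v_l$. For any random variable $F\ge0$,

$$\mathbb E_0F|X|^p\le2\,\mathbb E_0F|X_<|^p+2\sum_l|v_l|^p\,\mathbb E_0F|h_l|^p(1+n_l). \tag{25}$$

With $F=|G_{00}|^\beta$, Eqs. (17) and (24) give (21).

With $F=\Theta$, the first term of (25) is $o(\sigma^p)$, by Hölder's inequality, (24) and $p<2$. In the second term we use (18) on the event $n_l\le L$ and (17) on its complement. Since $\mathbb E_0n_l^2\le C$, this term is at most $\big((1+L)\,o(1)+C/L\big)A$.

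We may therefore replace $G_{00}$ by $\hat g$ in (20), at a cost $o(A)$. But $\hat g$ does not depend on the signs of the $h_l$. So (23) and (18) give (20). ∎

## 5 The distribution of the off-diagonal Green function

We now prove Theorem 1 by iterating Lemma 4 in the size $M$. By (16), every quantity that we iterate is the average of a variable bounded by a power of $N$. Irregular matrices thus contribute $O(N^Ce^{-c\sqrt N})$, which we absorb into the additive terms.

In each iteration $\delta$ is small, and $\Lambda$ denotes a constant on the same side of $1$ as the relevant $\lambda(p)$.

### 5.1 Upper bound

Let $s<p<2$, let $\phi$ be a $(p,\delta)$-weight, and for the matrix of size $M$ put

$$U_M=\mathbb E\,\phi(G_{11})\sum_j|G_{1j}|^p.$$

To compute $U_{M+1}$, use the row of the added site. Its diagonal term is bounded. To each other term apply (3) and (20), with $v_l=G'_{lj}$. Since the sites are exchangeable and $M/N\to1$,

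$$U_{M+1}\le\Lambda U_M+C,\qquad\Lambda<1.$$

We start from $U_M\le CN$ and iterate over $\sqrt N$ steps. This gives $U_M\le C$ for $|M-N|\le\sqrt N$, and so

$$\mathbb E|G_{12}|^p\le C/N\qquad(p>s). \tag{26}$$

The range $p\ge2$ follows because $|G_{12}|\le1/\eta$. The inequalities of Markov and Jensen now give the upper bounds in (a), (b) and (c).

### 5.2 Lower bound

For $p<s$, the leading term of (19) would make the $p$-th moment grow exponentially with $M$, which (16) forbids. The error term $\sigma^p$ must therefore be comparable to the leading one. We turn this observation into a reverse Hölder inequality.

Fix $\mu<r<p<s$. Let $\|G\|_r=(\sum_{ij}|G_{ij}|^r)^{1/r}$, and define the scale of one row and the scale of the whole matrix:

$$\rho_i=\Big(\frac1N\sum_j|G_{ij}|^r\Big)^{1/r},\qquad Q=N^{-1/r}+N^{-2/r}\|G\|_r.$$

Note that $N^{-1}\sum_i\rho_i^r\le Q^r$. For $1\le q\le2$, Eqs. (1) and (3) give the deterministic bound

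$$\|G-G'\|_q=\frac{\big(\sum_j|G_{0j}|^q\big)^{2/q}}{|G_{00}|}\le CN^{2/q-1}. \tag{27}$$

Hence $Q/Q'=1+O(N^{1/r-1})$, where primes refer to $H'$. Since $r>1$, we can divide by powers of $Q$ inside an iteration at the cost of a factor $1+o(1)$.

**Step 1: a row is not much larger than the average row.** Take a $(2,\delta)$-weight $\phi$, and put

$$V_M=\mathbb E\,\phi(G_{11})\,\rho_1^2/Q^2.$$

Let $v_l\in\ell^r$ be the $l$-th row of $N^{-1/r}G'$. Then $\|v_l\|=\rho_l'$ and $\sigma\le CQ'$. By (3),

$$\rho_0\le|G_{00}|\,(N^{-1/r}+\|X\|)\le|G_{00}|\,(Q'+\|X\|).$$

Use $(Q'+\|X\|)^2\le(1+\delta)\|X\|^2+CQ'^2$ and then (19) with exponent $2$. Since $\lambda(2)<1$, we get $V_{M+1}\le\Lambda V_M+C$ with $\Lambda<1$. As before,

$$\mathbb E\,\rho_1^2/Q^2\le C\qquad(|M-N|\le\sqrt N). \tag{28}$$

**Step 2: the reverse Hölder inequality.** Take a $(p,\delta)$-weight $\phi$, and put

$$W_M=\mathbb E\,\frac{\phi(G_{11})}{NQ^p}\sum_j|G_{1j}|^p.$$

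Drop the diagonal term of the new row. To the other terms apply the lower bound in (19), with $v_l=G'_{lj}$. By the symmetry of $G'$ we have $\sigma\le C\rho_j'$, so (28) controls the error. Therefore

$$W_{M+1}\ge\Lambda W_M-C,\qquad\Lambda>1,$$

for $|M-N|\le\sqrt N$. As long as the sizes stay in this range, $W_M\le\Lambda^{-n}W_{M+n}+C/(\Lambda-1)$. We take $n=\lfloor\sqrt N\rfloor$ and use $W_{M+n}\le CN^2$. The result is

$$\mathbb E\,\frac{1}{N^2Q^p}\sum_{ij}|G_{ij}|^p\le C\qquad(N-\sqrt N\le M\le N). \tag{29}$$

**Step 3: a positive fraction of the elements is large.** By (29), with probability at least $1-C/K-o(1)$ the matrix is regular and

$$N^{-2}\sum_{ij}|G_{ij}|^p\le KQ^p.$$

Regularity gives $\sum_i|G_{ii}|^p\ge cN$, so $Q\ge c_KN^{-1/p}$. This is much larger than $N^{-1/r}$. By the definition of $Q$, we then have $N^{-2}\sum_{ij}|G_{ij}|^r\ge(Q/2)^r$.

Elements of modulus below $Q/8$ contribute at most $\frac12(Q/2)^r$ to this sum. If there are $fN^2$ other elements, Hölder's inequality gives

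$$\tfrac12(Q/2)^r\le(KQ^p)^{r/p}f^{1-r/p}.$$

After decreasing $c_K$, we conclude that at least $c_KN^2$ elements have modulus at least $t_N=c_KN^{-1/p}$.

**Step 4: a given element is large.** Let $G'$ refer to the matrix without site $1$, and $G''$ to the matrix without sites $1$ and $2$. Using (3) twice,

$$G_{12}=G_{11}G'_{22}\Big(H_{12}+\sum_{l>2}H_{1l}\,\zeta_l\Big),\qquad \zeta_l=\sum_{m>2}G''_{lm}H_{m2}.$$

Suppose that the conclusion of Step 3 holds for $G''$. Then at least $c_KN/2$ of its rows each contain at least $c_KN/2$ elements of modulus at least $t_N$.

By Appendix A.3, each such row has $|\zeta_l|\ge t_N/\ln N$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of these rows do so together. Applying Appendix A.3 again, now to the $H_{1l}$, the bracket has modulus at least $t_N/\ln^2N$ with probability $1-o(1)$.

The variables $1/G_{11}$ and $1/G'_{22}$ are tight by Lemma 1. Since $K$ is arbitrary and $p$ can be taken close to $s$, part (a) follows. The proof works equally for size $N-1$. The lower bound in (b) is a consequence of (a).

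### 5.3 The tail

Fix $t=N^{-\alpha}$ with $0<\alpha<1/s$, and let $\mu<r<s<p<2$. With a $(p,\delta)$-weight $\phi$, put

$$Y_M=\mathbb E\,\phi(G_{11})\sum_j\min(|G_{1j}|,t)^p.$$

For fixed $j$, split $G'_{lj}=v_l+\tilde v_l$ with $|v_l|=\min(|G'_{lj}|,t)$ and $|\tilde v_l|=(|G'_{lj}|-t)_+$. Let $X=\sum_lh_lv_l$ and $\tilde X=\sum_lh_l\tilde v_l$. Then

$$\phi(G_{00})\min(|G_{0j}|,t)^p\le(1+\delta)\Psi(G_{00})|X|^p+Ct^{p-r}|G_{00}|^{r-a}|\tilde X|^r.$$

We apply (20) to the first term. To the second we apply (21) with exponent $r$, which is allowed because $r-a>1/2$. By (1), $|\tilde v_l|^r|g_l|^{-(r-\mu)/2}\le C|\tilde v_l|^\mu$. The term $j=0$ is at most $Ct^{p-r}$. Hence

$$Y_{M+1}\le\Lambda Y_M+Ct^{p-r}\Big(1+\frac1N\,\mathbb E\sum_{lj}(|G'_{lj}|-t)_+^\mu\Big),\qquad\Lambda<1.$$

We iterate over $N-\ln^2N\le M<N$, viewing these matrices as minors of $H$. By (27), $\|G'-G\|_\mu\le CN^{2/\mu-1}\ln^2N=o(N^{1/\mu})$. So, up to a constant factor, $G'$ may be replaced in the bracket by the Green function $G$ of the full matrix. Thus

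$$Y_N\le Ct^{p-r}\big(1+N\,\mathbb E|G_{12}|^\mu\mathbf 1_{|G_{12}|>t}\big).$$

On the other hand, part (a) gives $Y_N\ge N^{1-p/s-o(1)}$. Letting $p\downarrow s$ and $r\downarrow\mu$, and noting that $t^{\mu-s}$ is a positive power of $N$, we find

$$N\,\mathbb E|G_{12}|^\mu\mathbf 1_{|G_{12}|>t}\ge t^{\mu-s}N^{-o(1)}.$$

Fix $\theta>0$. By (26), the values $|G_{12}|>tN^\theta$ contribute at most $t^{\mu-s}N^{-\theta(s-\mu)+o(1)}$ to the left side, which is negligible. Therefore

$$N\,(tN^\theta)^\mu\,\mathbb P(|G_{12}|>t)\ge t^{\mu-s}N^{-o(1)}.$$

Letting $\theta\to0$ proves (c).

### 5.4 Accuracy of the cavity equation

Here $H'$ has size $N-1$. The average of $|\Delta|^2$ over the signs of the $h_l$ is $2\sum_{l\ne m}h_l^2h_m^2|G'_{lm}|^2$. For $s<p<2$, Eq. (26) therefore bounds the conditional expectation of $|\Delta|^p$, given the moduli $|h_l|$, by $CN^{-1}(\sum_l|h_l|^p)^2$. The last sum is tight because $p>\mu$. This proves the upper bound in (d).

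For the lower bound, let $l<m$ be the positions of the two hoppings of largest modulus, and let $\tau$ be the third largest modulus. With probability $1-o(1)$, $\tau\ge1/\ln N$.

Condition on $H'$, on $l,m$ and on the other hoppings. Then $h_l$ and $h_m$ are independent, with densities at most $C/\tau$, and

$$\Delta=h_l\,(2G'_{lm}h_m+c_1)+c_2h_m+c_3,$$

where $c_1,c_2,c_3$ are fixed by the conditioning. Use the density bound first for $h_m$ and then for $h_l$. It gives $|\Delta|\ge|G'_{lm}|/\ln^4N$ with probability $1-o(1)$. The pair $(l,m)$ is independent of $H'$, so part (a) applies to $G'_{lm}$. This completes the proof of Theorem 1. ∎

## 6 Evaluation of the index

We use the Laplace transform of a Poisson sum. For i.i.d. $f_c\ge0$ independent of the hoppings, it gives

$$\sum_ch_c^2f_c\overset{d}{=}\big(h_0^\mu\,\Gamma(1-\nu)\,\mathbb Ef^\nu\big)^{1/\nu}S. \tag{30}$$

### 6.1 Lévy matrices at the band centre

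Let $P_D=\delta_0$ and $z=i\eta$. If $(g_v)$ solves (4), so does $(-\bar g_v)$. By uniqueness, $w=ib$ with $b$ real. By (30), $b\overset d=\eta+b_0S$, with $b_0$ as in Theorem 2(a). The equation for $b_0$ has an increasing left side and a decreasing right side. Its solution is therefore unique and continuous in $\eta\ge0$.

If $g$ is imaginary, so is $g_*$. For such $g$ and $\phi=|g|^{-a}$, Eq. (14) gives

$$\frac{T\phi(g)}{\phi(g)}=\nu h_0^\mu\,\mathbb E\int_0^\infty\frac{\tau^{a-1}d\tau}{(b+\tau)^{a+\mu}}=\nu h_0^\mu B(a,\mu)\,\mathbb Eb^{-\mu}.$$

By (13) this number is $\lambda(p)$, which proves (9).

At $\eta=0$ we have $b_0^\mu=h_0^\mu\Gamma(1-\nu)\mathcal M_{-\nu}$, and (6) shows that $s=2$ solves (9). As $\eta\to\infty$, $\mathbb Eb^{-\mu}\to0$. Both limits follow, since $B(a,\mu)$ is strictly decreasing in $a$.

### 6.2 Semi-classical limit

**The level width.** We first justify (8). Write $w=\epsilon-\xi-R+ib$, where $(R,b)$ is independent of $\xi$. By (30), $b=\Gamma_0(k+\tilde yS)/2$, where

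$$(\Gamma_0\tilde y)^\nu=2^\nu h_0^\mu\,\Gamma(1-\nu)\,\mathbb E\,b^\nu|w|^{-\mu}.$$

Averaging over $\xi$ and using (7), we obtain the exact equation

$$\tilde y^\nu\mathcal M_{1-\nu}=\mathbb E\Big[(k+\tilde yS)^{1-\nu}\int\frac{P_D(\epsilon-R-bx)\,dx}{c_\mu P_D(\epsilon)(1+x^2)^\nu}\Big]. \tag{31}$$

The integral is at most $C_D=\sup P_D/P_D(\epsilon)$. Since $\nu>1-\nu$, the number $\tilde y$ stays bounded as $h_0\to0$. Hence $b\to0$ in probability.

The bounded density also gives $\mathbb E|w|^{-\nu}\le C$ uniformly in $h_0$. Since $|R|\le\sum_ch_c^2|g_c|$, Eq. (30) shows that $R\to0$ in probability. The integral in (31) thus tends to $1$ in probability, and every limit point of $\tilde y$ solves (8).

Rewrite (8) as $y^{\mu-1}\mathcal M_{1-\nu}=\mathbb E(k/y+S)^{1-\nu}$. In this form it clearly has a unique solution $y(k)$, which is continuous and increasing, with $y(0)=1$. So $\tilde y\to y(k)$.

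**The growth rate.** Put $\psi(g)=|\operatorname{Im}g|^{-a}$ and $x=\operatorname{Re}g/|\operatorname{Im}g|$. Let $f\ge0$ be a bounded function of $x$. Substituting $h^2|\operatorname{Im}g|=b\tau$ in (5) and averaging over $\xi$ gives $T(\psi f)=\psi\,\mathcal Kf$, where

$$\mathcal Kf(x)=\nu h_0^\mu\,\mathbb E\,b^{1-\mu}\int_0^\infty\frac{\tau^{a-1}d\tau}{(1+\tau)^{a+\mu-1}}\int\frac{P_D\big(\epsilon-R-b\tau x-b(1+\tau)x'\big)}{(1+x'^2)^{\nu}}\,f(x')\,dx'.$$

The factor $h_0^\mu b^{1-\mu}$ is bounded, because $b\ge k\Gamma_0/2$. Define

$$\bar f=\frac1{c_\mu}\int\frac{f(x)\,dx}{(1+x^2)^{\nu}},\qquad \lambda_0(p)=\frac{\nu B(a,\mu-1)}{\Gamma(1-\nu)\mathcal M_{1-\nu}}\;\mathbb E(k+yS)^{1-\mu}. \tag{32}$$

By dominated convergence, $\mathcal Kf\to\lambda_0\bar f$ uniformly on bounded sets of $x$. Also $\sup_x\mathcal Kf\le C_D\lambda_0\bar f+o(1)$. In other words, the operator becomes of rank one. We use two test functions.

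* For $f=\mathbf 1_{|x|\le L}$, we have $\psi f\le C_L|g|^{-a}$ and $\mathcal Kf\ge(\lambda_0\bar f-o(1))f$. By (13), $\lambda(p)\ge\lambda_0\bar f-o(1)$.
* For $f=1+C_D\mathbf 1_{|x|>L}$, we have $\psi f\ge|g|^{-a}$ and $\mathcal Kf\le(\lambda_0\bar f+o(1))f$. By (13), $\lambda(p)\le\lambda_0\bar f+o(1)$.

In both cases $\bar f\to1$ as $L\to\infty$, so $\lambda(p)\to\lambda_0(p)$. Since $\lambda_0$ is strictly decreasing in $p$, the index $s$ tends to the root of $\lambda_0=1$. By (6),

$$\Gamma(1-\nu)\mathcal M_{1-\nu}=\nu B(1-\nu,\mu-1)\,\mathcal M_{1-\mu},$$

and the equation $\lambda_0=1$ becomes (10). The right side of (10) increases strictly from $1$ to $\infty$ with $k$. So $s_0$ decreases strictly from $2$ to $\mu$.

**Asymptotics.** For $k\to\infty$, Eq. (8) gives $y=O(k^{(1-\nu)/\nu})=o(k)$. Hence $\mathbb E(k+yS)^{1-\mu}\sim k^{1-\mu}$. Together with $B(a,\mu-1)\sim1/a$ as $a\to0$, Eq. (32) gives the second formula in (11).

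For $k\to0$ we may differentiate under the expectation, because $S$ has all negative moments. Put $\kappa_1=\mathcal M_{-\nu}/\mathcal M_{1-\nu}=1/(\nu\Gamma(2-2/\mu))$. Then

$$y'(0)=\frac{(1-\nu)\kappa_1}{\mu-1},\qquad \frac{\mathcal M_{-\mu}}{\mathcal M_{1-\mu}}=\frac{\nu\kappa_1}{\mu-1}.$$

The logarithm of the right side of (10) is therefore $\kappa_1k+o(k)$. By the reflection formula, the logarithmic derivative of the left side at $s_0=2$ is $\frac\pi2\cot\pi\nu<0$. This gives the first formula in (11) and completes the proof of Theorem 2. ∎

## 7 Discussion

We close with informal remarks. The estimate $N^{-1/\mu}$ is obtained in [4] by checking that it reproduces itself under the recursion for $G_{12}$. Apart from the contribution of the shortest paths, that recursion is linear in the off-diagonal elements. Those paths set the scale only if the gain per step is below one. For the $p$-th moment the gain is $\lambda(p)$, and it diverges as $p\downarrow\mu$.

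The divergence has a simple origin. A product of $n$ variables with tail index $\mu$ keeps that index, but its tail gains a factor $(\ln x)^{n-1}/(n-1)!$. Paths of any fixed length thus change the estimate only by logarithms. Summed over lengths up to order $\ln N$, these logarithms exponentiate and change the power.

Theorem 2(b) gives the scale $\Gamma_0$ a further meaning. For $\varkappa\gg\Gamma_0$ the Green function nearly keeps the index of the hoppings, while for $\varkappa\ll\Gamma_0$ its index approaches the Gaussian value $2$. The return to $\mu$ is slow. For $\mu=3/2$, Eq. (11) reads $2-s_0\approx0.63\,\varkappa/\Gamma_0$ at low frequency and $s_0-\mu\approx0.37\,(\Gamma_0/\varkappa)^{1/2}$ at high frequency.

Theorem 1 determines exponents, not prefactors. We expect $N^{1/s}G_{12}$ to converge to a mixture of stable laws of index $s$, but we have not proved this. Nor have we treated $\mu\le1$, or the case where $h_0$ and $\operatorname{Im}z$ vanish with $N$, which describes the non-ergodic phase.

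## Appendix A. Sums of heavy-tailed variables

Here $h_1,\dots,h_M$ are independent with density $P_L$, and all coefficients are deterministic.

### A.1 Small sums

*If $\sum_m|c_m|^2\le C$, then $\sum_mh_mc_m\to0$ in probability. If $\sum_{lm}|c_{lm}|^2\le CN$, then $\sum_{l\ne m}h_lc_{lm}h_m\to0$ in probability. Both limits are uniform in the coefficients.*

With probability at least $1-CL^{-\mu}$, all $|h_m|\le L$. The variables $h_m\mathbf 1_{|h_m|\le L}$ are independent and centred, with variance at most $C_L/N$. Both truncated sums therefore have second moment at most $C_L/N$. Let $N\to\infty$ and then $L\to\infty$.

By (1), the second statement applies to $\Delta$.

### A.2 Convergence to a Poisson sum

*If the empirical law of $g_1,\dots,g_M\in D$ tends to a law $\mathcal L^*$, then $\sum_mh_m^2g_m$ converges in law to the sum in (4), with the $g_c$ i.i.d. of law $\mathcal L^*$.*

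By dominated convergence,

$$N\big(\mathbb Ee^{iuh^2}-1\big)\to\int(e^{iuh^2}-1)\,\Pi(h)\,dh,$$

uniformly for bounded real $u$. Take $u=\operatorname{Re}(\bar\zeta g_m)$ and multiply the characteristic functions over $m$. The product tends to the characteristic function of the Poisson sum at $\zeta\in\mathbb C$.

### A.3 Absence of cancellations

*Fix $c>0$. If at least $cN$ of the complex numbers $c_m$ satisfy $|c_m|\ge t$, then, uniformly in $t>0$, in the coefficients and in $\zeta\in\mathbb C$,*

$$\mathbb P\Big(\Big|\zeta+\sum_mh_mc_m\Big|\le \frac t{\ln N}\Big)\to0.$$

After multiplying by $i$ if necessary, at least $cN/2$ coefficients have $|\operatorname{Re}c_m|\ge t/2$. Let $n$ be the number of those for which also $|h_m|>2/\ln N$. It is binomial with a diverging mean, so $n\to\infty$ in probability.

The Erdős–Littlewood–Offord theorem [16] states that a sum of $n$ real numbers of modulus greater than $u$, with independent random signs, falls in a given interval of length $2u$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$. Condition on the moduli of all hoppings and on the remaining signs, and apply it with $u=t/\ln N$.

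## Appendix B. The limit of the diagonal Green function

We prove Lemma 1. The uniqueness argument follows the self-adjointness argument of [7], and the concentration argument follows [8].

**Uniqueness.** At each vertex, mark the children with the largest $|h_c|$, using as few marks as needed for the unmarked ones to satisfy $\sum h_c^2\le K$. Let $n_K$ be the number of marks.

The $j$-th largest modulus is $h_0\tau_j^{-1/\mu}$, where $\tau_j$ are the points of a unit Poisson process on $(0,\infty)$. Outside an event of probability $O(e^{-cn})$, we have $\tau_j\ge j/2$ for all $j>n$. Since $2/\mu>1$, it follows that $n_1$ has an exponential tail. As $n_K\downarrow0$ when $K\to\infty$, we can fix $K$ with $\mathbb En_K<1$.

The marked descendants of any vertex then form a subcritical branching process, and so are finite in number. Hence there are finite subtrees $\mathcal T$ that contain the root, increase to the whole tree, and contain all marked children of their vertices.

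Take two solutions of (4), and let $u,\tilde u$ be the vectors built from them as in Section 3. Both are square summable by (15), and both solve $(z-H)u=\delta_o$ at every vertex, where $H$ is the Hamiltonian of the tree. Put $f=u-\tilde u$. Multiply $(z-H)f=0$ by $\bar f$, sum over $\mathcal T$ and take the imaginary part:

$$\eta\sum_{v\in\mathcal T}|f_v|^2\le\sum_{v\in\mathcal T}\ \sum_{\substack{c\text{ child of }v\\ c\notin\mathcal T}}|f_vh_cf_c|\le\sqrt K\,\|f\|_2\,\Big(\sum_{c\notin\mathcal T}|f_c|^2\Big)^{1/2}.$$

The right side tends to zero as $\mathcal T$ grows. Thus $f=0$, and the two solutions coincide.

**Existence and convergence.** Let $\mathcal L_M$ be the empirical law of the diagonal elements of the Green function at size $M$. By (1) and (3), $\sum_l|G_{ll}-G'_{ll}|\le1/\eta$. Adding a site, or resampling one row, therefore moves $\mathcal L_M$ by $O(1/N)$ in Wasserstein distance. Apply the bounded differences inequality [15] to the independent rows of the upper triangle. It shows that $\int F\,d\mathcal L_M$ concentrates around its mean for every Lipschitz $F$.

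Take any sequence of sizes in our range. By compactness of $\bar D$, we have $\mathbb E\mathcal L_M\to\mathcal L^*$ along a subsequence. Along it, $\mathcal L_M$ and $\mathcal L_{M+1}$ tend to $\mathcal L^*$ in probability.

The law of $G_{00}$ is $\mathbb E\mathcal L_{M+1}$. By (2) and Appendices A.1 and A.2, the law $\mathcal L^*$ is invariant under (4) and is carried by $D$. Kolmogorov's extension theorem gives a solution on the whole tree with marginal law $\mathcal L^*$. By uniqueness, this solution is a function of the tree, and $\mathcal L^*=\mathcal L$ does not depend on the subsequence.

The expected distance between $\mathcal L_M$ and $\mathcal L$ thus tends to zero, uniformly in $M$. By the bounded differences inequality again, the distance exceeds its mean by $N^{-1/4}$ with probability at most $e^{-c\sqrt N}$. ∎
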